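# Optimal Mass Matrix Estimation with Random-Scale Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that preconditions a strongly log-concave, log-smooth distribution on $\mathbb R^d$ with $d+1$ non-adaptive gradient queries, whatever its condition number $\kappa$. It meets the guarantee that Hofgard and Lindsey obtain from Gaussian cooling with $\widetilde O(d^{4/3}\log\kappa)$ queries, with no further assumption on the potential. We prove that $d+1$ is the exact query complexity for large $\kappa$, and that knowing the mode saves at most one query. The method takes finite differences at a random location and a random scale. Randomness is essential, since deterministic algorithms need exponentially many queries. For translation-invariant distributions, we reduce the cost from $\widetilde O(d^{1/3}\log\kappa)$ to $O(\log^2 d)$, again with no dependence on $\kappa$.

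## 1 Introduction

The cost of sampling from $\pi(x)\propto\exp(-U(x))$ by a gradient-based Markov chain depends on the coordinates in which the chain runs. Practitioners therefore spend a warm-up period learning a linear change of coordinates, known in Hamiltonian Monte Carlo as a *mass matrix*. This warm-up is usually performed by sampling, which is expensive exactly when a mass matrix is most needed.

Hofgard and Lindsey [1] avoid this circularity by Gaussian cooling. They pass through $O(\log\kappa)$ regularized targets and precondition each with the sample covariance of its predecessor. Their cost is the product of the number of stages, the number of samples per stage, and the cost of a sample. Faster samplers improve only the last factor.

In this work, we determine the cost of the preconditioning problem itself. We provide: (i) a way to multiply by a fixed average of Hessians using gradients alone (Proposition 2.1), (ii) a preconditioning algorithm with a matching lower bound (Theorems 3.1 and 3.2), and (iii) a polylogarithmic algorithm for translation-invariant targets (Theorem 3.4).

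### 1.1 Contributions

We use the setting of [1]. The potential $U:\mathbb R^d\to\mathbb R$ is $C^2$, and for known $\mu,L$ with $\kappa=L/\mu$,

$$\mu I\preceq\nabla^2U(x)\preceq LI\qquad\text{for all }x.\tag{1}$$

Moreover, for some $\alpha\in(0,1)$ and an unknown matrix $B\succ0$,

$$\alpha B\preceq\nabla^2U(x)\preceq B\qquad\text{for all }x.\tag{2}$$

A query at $x$ returns $U(x)$ and $\nabla U(x)$. The goal is a matrix $\widetilde\Sigma\succ0$ such that

$$\frac{\alpha}{1+\delta}I\preceq\widetilde\Sigma^{1/2}\,\nabla^2U(x)\,\widetilde\Sigma^{1/2}\preceq\frac{1+\delta}{\alpha}I\qquad\text{for all }x.\tag{3}$$

The main theorem of [1] achieves (3) up to an extra factor $1+\alpha$ on the left, given the minimizer $x^*$ of $U$.

**Theorem 1.1 (Informal version of Theorems 3.1, 3.2 and 3.4).** *With any prescribed probability below one, $d+1$ gradient queries suffice for (3), without knowledge of $\alpha$ or $x^*$. For large $\kappa$, no algorithm does with fewer, and at least $d$ are needed even if $x^*$ is given. If $U$ is translation-invariant, then $O(\alpha^{-1}\log^2d)$ queries suffice at fixed $\delta$ and failure probability.*

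The following table compares query counts at fixed $\delta$ and failure probability.

| Method | General | Translation-invariant |
|---|---|---|
| Gaussian cooling [1] | $\widetilde O(\alpha^{-16/3}d^{4/3}\log\kappa)$ | $\widetilde O(\alpha^{-16/3}d^{1/3}\log\kappa)$ |
| The same, granted a $d^{o(1)}$ sampler, at fixed $\alpha$ | $d^{1+o(1)}\,\widetilde O(\log\kappa)$ | $d^{o(1)}\,\widetilde O(\log\kappa)$ |
| This work | $d+1$ (optimal) | $O(\alpha^{-1}\log^2d)$ |
| This work, gradients accurate to polynomially many digits | $2d$ | $O(\alpha^{-1}\log^2(d/\alpha)+\log\log\kappa)$ |

If $\nabla^2U$ had a known modulus of continuity, ordinary finite differences would give the general upper bound. Assumptions (1) and (2) provide none, and the Hessian may oscillate at any prescribed scale. This is a real obstruction: Theorem 3.2(iii) rules out every deterministic method with subexponentially many queries. Our starting point is that a bounded Hessian cannot oscillate substantially at *most* scales.

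### 1.2 Related Work

**Learning Linear Preconditioners.** The closest work is [1]. Hird, Maire and Negrea [2] analyze preconditioners learned from Markov chain output, at a cost polynomial in $\kappa$. Seyboldt, Carlson and Carpenter [3] combine draws with their gradients. Liu, Peng, Stepin and Tang [4] give near-optimal bounds for the related problem of rounding with membership or value queries.

**Log-Concave Sampling.** The rates in [1] use first-order rejection sampling (FORS) [5]. Faster samplers are known [6], down to $d^{o(1)}$ queries at condition number two and constant accuracy [7]. However, Zhou and Suzuki [8] show that sampling requires $\exp(\Omega(\log^{1/3}d))$ queries. Hence no choice of general-purpose sampler makes the bound of [1] polylogarithmic.

**Quantitative Differentiation.** The principle that Lipschitz maps are nearly affine at most locations and scales is due to Dorronsoro [9]. Multiscale pigeonhole and heat-flow versions appear in [10, 11]. Proposition 2.1 is an algorithmic form of this principle, and its martingale argument is standard.

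**Matrix-Free Diagonal Scaling.** Diagonal preconditioning and matrix-free equilibration are studied in [12, 13, 14]. We borrow the square-root update of Ruiz [15] and the diagonal estimator of Bekas, Kokiopoulou and Saad [16]. To remove all dependence on $\kappa$, we add a recursion over random subsets of coordinates, in the spirit of [17, 18].

**Query Lower Bounds.** We use the Wishart conditioning technique of Braverman, Hazan, Simchowitz and Woodworth [19], which was applied to sampling in [20]. Fractional degrees of freedom let us carry it to the last query. Our deterministic bound combines a resisting oracle, as in volume computation [21], with smooth convex interpolation [22].

## 2 Random-Scale Differencing Algorithm

Rescale so that $\mu=1$ and $L=\kappa$. Throughout, $d\ge2$, $\delta\in(0,1]$ and $p\in(0,1/2]$.

> **Algorithm 1: Preconditioning via Random-Scale Differencing**
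>
> **Require:** number of scales $m$, ratio $\rho\in(0,1/2]$.
>
> 1. Draw $J$ uniformly from $\{1,\dots,m\}$ and independent $g_1,\dots,g_{J-1}\sim\mathcal N(0,I)$. Set $z=\sum_{i<J}\rho^ig_i$ and $r=\rho^J$.
> 2. For $v\neq0$ and $g\in\mathbb R^d$, put $x=z+rg$ and $t=r\sqrt\rho/\|v\|$, and define
> $$\mathrm{Product}(v,g)=\frac{\nabla U(x+tv)-\nabla U(x)}{t}.$$
> Set $\mathrm{Product}(0,g)=0$.
> 3. Draw a single $g\sim\mathcal N(0,I)$. Let $Y$ have columns $\mathrm{Product}(e_i,g)$ for $i=1,\dots,d$.
> 4. **Return** $\widetilde\Sigma=\big((Y+Y^\top)/2\big)^{-1}$.

The calls in Line 3 share the point $x$, so they cost $d+1$ queries in total. All of our upper bounds rest on the following property of Lines 1–2, which is proved in Appendix C.

**Proposition 2.1.** *Assume (1), and let $B$ be any matrix with $\nabla^2U\preceq B$ everywhere. For $q\in\mathbb N$ and $\varepsilon\in(0,1)$, take*

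$$m=\left\lceil\frac{4dq^2}{\varepsilon^2p^2}\right\rceil,\qquad\rho=\frac{\varepsilon^2p^2}{100\kappa^2dq^2}.\tag{4}$$

*There is a matrix $H$, determined by $(J,z)$ and equal to an average of Hessians of $U$, with the following property. Suppose that at most $q$ calls $y=\mathrm{Product}(v,g)$ are made, in each of which $g\sim\mathcal N(0,I)$ is independent of $(J,z,v)$. Then, with probability at least $1-p$, every call satisfies*

$$\|y-Hv\|_{B^{-1}}\le\varepsilon\|v\|_B,\tag{5}$$

*where $\|v\|_A^2=v^\top Av$. This remains true if every gradient is returned with an arbitrary error of norm at most $\rho^{m+1}$.*

In particular, the vectors $v$ may be chosen adaptively if each call draws a fresh $g$. Such a call costs two queries.

## 3 Query Complexity of Mass Matrix Estimation

We say that an algorithm needs only *polynomial accuracy* if it tolerates gradient errors of norm $\exp(-\mathrm{poly}(d,\alpha^{-1},\delta^{-1},p^{-1},\log\kappa))$.

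**Theorem 3.1.** *Assume (1) and (2).*

*(i) Run Algorithm 1 with the parameters (4) for $q=d$ and $\varepsilon=\delta/(2\kappa\sqrt d)$. It makes $d+1$ non-adaptive gradient queries, and its output satisfies (3) with probability at least $1-p$.*

*(ii) Given $\alpha$, the same guarantee is achieved with $2d$ gradient queries by an algorithm that needs only polynomial accuracy.*

Our lower bounds hold for a weaker goal. Call $\widetilde\Sigma$ a *$K$-preconditioner* if, for some $c>0$,

$$c\,\widetilde\Sigma^{-1}\preceq\nabla^2U(x)\preceq Kc\,\widetilde\Sigma^{-1}\qquad\text{for all }x.$$

Guarantee (3) gives $K=(1+\delta)^2/\alpha^2$. Query counts below are worst-case counts.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$. Consider an adaptive algorithm that outputs a $K$-preconditioner with probability at least $2/3$ for every $U$ satisfying (1) and (2). In (i)–(iii), let $K\ge2$.*

*(i) If $\kappa\ge20d^3K^{21}$, it makes at least $d+1$ queries, or at least $d$ if it is given $x^*$.*

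*(ii) If $\kappa\ge4K$, it makes at least $\lfloor d/2\rfloor$ queries.*

*(iii) If it is deterministic, $\alpha\le1/5$ and $\kappa\ge30K^2$, it makes more than $e^{d/(40K^2)}-1$ queries.*

*(iv) If $K<\alpha^{-2}\le\kappa$, no such algorithm with finitely many queries exists.*

*Parts (ii)–(iv) hold even if $x^*$ is given.*

Thus Theorem 3.1(i) is optimal in its query count, in its use of randomness, and, as $\delta\to0$, in the quality of its output.

### 3.1 Translation-Invariant Case

**Assumption 3.3.** *Condition (2) holds with a known $\alpha$ and an unknown $B$ that is diagonal in a known orthonormal basis.*

Every translation-invariant potential on a periodic lattice that satisfies (2) has this structure, with the same $\alpha$. Indeed, if $U(Tx)=U(x)$, then (2) also holds with $T^\top BT$ in place of $B$. Averaging over the translations $T$ gives a real symmetric matrix that commutes with all of them. Such a matrix is diagonal in the real Fourier basis.

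**Theorem 3.4.** *Assume (1) and Assumption 3.3.*

*(i) A diagonal matrix $\widetilde\Sigma$ satisfying (3) with probability at least $1-p$ can be computed with*

$$O\Big(\alpha^{-1}\log(d/p)\,\big[\log(d/p)+\delta^{-2}\big]\Big)$$

*gradient queries.*

*(ii) With only polynomial accuracy, the same bound holds after replacing $d/p$ by $d/(\alpha p)$ and adding $O(\log\log(e\kappa/\alpha))$.*

The algorithm estimates each diagonal entry of $H$ to relative accuracy. The difficulty is that, in any one product, stiff modes can drown out soft ones by a factor depending on $\kappa$. We first solve the problem on a random subset of modes and use the answer to rescale the others. A mode can then obstruct only those modes with which it is more strongly correlated than with every sampled mode. A branching argument shows that chains of obstructions have logarithmic length.

**Choosing a Sampler.** Let $N(K,d,\varepsilon)$ be the cost of any sampler that, given the minimizer, reaches total variation error $\varepsilon$ on targets with condition number $K$. The second part below treats the hypothesis of [1, Section 3.1], under which only the covariance need be translation-invariant.

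**Corollary 3.5.** *Assume (1) and (2), and suppose that $\alpha$ and $x^*$ are given.*

*(i) One can sample from $\pi$ to total variation error $\varepsilon\in(0,1)$ with $d+1+N(4\alpha^{-2},d,\varepsilon/2)$ queries. Under Assumption 3.3, $d+1$ may be replaced by $O(\alpha^{-1}\log^2(2d/\varepsilon))$.*

*(ii) Suppose only that $\Sigma=\mathrm{Cov}(\pi)$ is diagonal in a known orthonormal basis. With probability at least $1-p$, $O(\alpha^{-2}\log^2(d/p))$ queries yield a $4\alpha^{-4}$-preconditioner, and a further $O(\delta^{-2}\log(d/p))\,N(4\alpha^{-4},d,c\delta^2)$ queries yield (3). Here $c>0$ is an absolute constant.*

FORS has $N=\widetilde O(K^{2/3}d^{1/3})$, so part (ii) costs $\widetilde O(\alpha^{-8/3}\delta^{-2}d^{1/3})$. With the same sampler as [1], this halves the exponent of $1/\alpha$ and removes $\log\kappa$.

## 4 Examples and Applications

### 4.1 Unknown Affine Transformations

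Let $U(x)=V(Ax+b)$, where $A$ is invertible and $\alpha I\preceq\nabla^2V\preceq I$. Then (2) holds with $B=A^\top A$. Bounds on the singular values of $A$ are needed to choose the step size, but the number of queries is $d+1$ for every $A$.

### 4.2 Lattice $\phi^4$ Theory

On a periodic lattice with $d$ sites and constant coupling $\beta$, the truncated $\phi^4$ potential of [1] satisfies

$$\Delta_\beta+m_0I\preceq\nabla^2U\preceq\Delta_\beta+(m_0+3\lambda R^2)I.$$

Here $\Delta_\beta$ is the lattice Laplacian, $m_0$ the mass, $\lambda$ the quartic coefficient and $R$ the truncation radius. Assumption 3.3 holds with $\alpha^{-1}=1+3\lambda R^2/m_0$, so $O((1+\lambda R^2/m_0)\log^2d)$ queries suffice uniformly in $\beta$. The same bound holds with site-dependent coefficients $\lambda_x\in[0,\lambda]$ and arbitrary external fields. In that case the covariance need not be translation-invariant.

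## 5 Conclusion

Under (1) and (2), the number of queries needed to find a mass matrix is bounded independently of $\kappa$, and equals $d+1$ once $\kappa$ is large.

These results concern query complexity. Theorems 3.1(i) and 3.4(i) use the exact oracle, as in [1], but their steps can be exponentially small in a power of $\kappa$. The variants with polynomial accuracy avoid this, although their worst-case steps are still far below machine precision. It remains open whether knowing $x^*$ saves one query, and whether $\log^2d$ can be improved in the translation-invariant case.

## A Outline

Appendix B fixes notation. Appendix C proves the upper bounds for the exact oracle, using two matrix lemmas established in Appendix D. Appendix E gives the variants with polynomial accuracy, and Appendix F proves the lower bounds.

## B Notation and Technical Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Logarithms are natural unless a base is shown. The notation $A\approx_\delta A'$ means $(1+\delta)^{-1}A'\preceq A\preceq(1+\delta)A'$. Since $\delta\le1$, it is implied by $(1-\delta/2)A'\preceq A\preceq(1+\delta/2)A'$.

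Our normalization $\mu=1$ gives $B\succeq I$, and under (2) also $B\preceq(\kappa/\alpha)I$. An algorithm that meets an undefined operation returns $I$; this happens only on failure events.

**Lemma B.1.** *Assume (2). If $\alpha B\preceq G\preceq B$ and $\widetilde\Sigma\approx_\delta G^{-1}$, then (3) holds.*

*Proof.* We have $\alpha G\preceq\alpha B\preceq\nabla^2U(x)\preceq B\preceq G/\alpha$. Combine this with $G\approx_\delta\widetilde\Sigma^{-1}$. ∎

Any average of Hessians is an admissible $G$. So is $\mathrm{Cov}(\pi)^{-1}$, by the Brascamp–Lieb and Cramér–Rao inequalities (see [1, Appendix B]):

$$\alpha B\preceq\mathrm{Cov}(\pi)^{-1}\preceq B.\tag{6}$$

## C Query Complexity Proofs

*Proof of Proposition 2.1.* Let $g_1,g_2,\dots$ be independent standard Gaussians, and define

$$X_j=\sum_{i\le j}\rho^ig_i,\qquad T_j=\sum_{i>j}\rho^ig_i,\qquad U_j(x)=\mathbb E\,U(x+T_j).$$

Then $z=X_{J-1}$. We take $H=\nabla^2U_{J-1}(z)$, which is a Gaussian average of Hessians of $U$.

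The matrices

$$M_j=B^{-1/2}\nabla^2U_j(X_j)B^{-1/2}=\mathbb E\big[B^{-1/2}\nabla^2U(X_\infty)B^{-1/2}\,\big|\,g_1,\dots,g_j\big]$$

form a martingale with $0\preceq M_j\preceq I$. Orthogonality of the increments gives $\sum_{j=1}^m\mathbb E\|M_j-M_{j-1}\|_F^2\le d$.

Put $\Delta(x)=B^{-1/2}(\nabla^2U_J(x)-H)B^{-1/2}$, so that $\|\Delta(x)\|\le1$ everywhere. At the point $x=z+rg$, the matrix $\Delta(x)$ has the law of $M_J-M_{J-1}$. Since $J$ is uniform,

$$\mathbb E\|\Delta(x)\|\le\sqrt{d/m}.$$

Now consider a call with $v\ne0$. Given $(J,z,v)$, the point $x$ has law $\mathcal N(z,r^2I)$. For $\theta\in[0,1]$, shifting it by $\theta tv$ changes this law by at most $\|tv\|/(2r)=\sqrt\rho/2$ in total variation. Therefore

$$\mathbb E\|\Delta(x+\theta tv)\|\le\sqrt{d/m}+\sqrt\rho/2.\tag{7}$$

Since $\nabla U$ is $\kappa$-Lipschitz and $\rho\le1/2$, at every point we have

$$\|\nabla U-\nabla U_J\|\le\frac{\kappa\sqrt d\,\rho r}{\sqrt{1-\rho^2}}\le1.2\,\kappa\sqrt d\,\rho r.$$

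Each oracle error is at most $\rho^{m+1}\le\rho r$. Hence

$$y=\int_0^1\nabla^2U_J(x+\theta tv)\,v\,d\theta+e,\qquad\|e\|\le\frac{4.4\,\kappa\sqrt d\,\rho r}{t}=4.4\,\kappa\sqrt{d\rho}\,\|v\|.$$

Because $B\succeq I$, we have $\|e\|_{B^{-1}}\le\|e\|$ and $\|v\|\le\|v\|_B$. Together with (7) and (4), this gives

$$\mathbb E\,\frac{\|y-Hv\|_{B^{-1}}}{\|v\|_B}\le\sqrt{d/m}+5\kappa\sqrt{d\rho}\le\frac{\varepsilon p}{q},$$

where the ratio is read as zero if $v=0$. Markov's inequality and a union bound over the calls finish the proof. ∎

*Proof of Theorem 3.1(i).* Apply Proposition 2.1 with $\kappa I$ in the role of $B$. With probability at least $1-p$, every column of $Y-H$ has norm at most $\varepsilon\kappa$. Then

$$\|(Y+Y^\top)/2-H\|\le\|Y-H\|_F\le\varepsilon\kappa\sqrt d=\delta/2.$$

Since $H\succeq I$, it follows that $\widetilde\Sigma\approx_\delta H^{-1}$. Lemma B.1 applies with $G=H$. ∎

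*Proof of Theorem 3.4(i).* Work in the basis that diagonalizes $B$. Run Algorithm 2, followed by the procedure of Lemma D.2 with $\Gamma=\Lambda^4$. Compute each product by $\mathrm{Product}$ with a fresh $g$.

Since $\log\Lambda=O(\log(d/p))$, the total number $q$ of products obeys the stated bound, and it is known in advance. Choose the parameters (4) for this $q$ and

$$\varepsilon=\min\left\{\frac{\alpha\tau}{2\kappa^{3/2}\sqrt d},\ \frac{\alpha\delta}{16\sqrt d}\right\}.$$

For $v\in[-1,1]^d$, inequality (5) gives $\|y-Hv\|\le\varepsilon\|B\|\sqrt d\le\tau/(2\sqrt\kappa)$. So (5) supplies the accuracy that both lemmas require.

Apply the lemmas conditionally on $(J,z)$. With probability at least $1-5p$, we obtain $\mathrm{diag}(\widehat h)\approx_\delta G$, where $G$ is the diagonal part of $H$. Since $B$ is diagonal, $\alpha B\preceq G\preceq B$. By Lemma B.1, $\widetilde\Sigma=\mathrm{diag}(\widehat h)^{-1}$ satisfies (3). Finally, replace $p$ by $p/5$. ∎

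*Proof of Corollary 3.5.* For (i), precondition with $\delta=1$ and $p=\varepsilon/2$. Sample from the potential $U(\widetilde\Sigma^{1/2}x)$, whose minimizer is known, and transform back.

For (ii), (2) and (6) give $\alpha\Sigma^{-1}\preceq\nabla^2U\preceq\alpha^{-1}\Sigma^{-1}$. So Assumption 3.3 holds with the matrix $\alpha^{-1}\Sigma^{-1}$ and the parameter $\alpha^2$. Theorem 3.4(i) with $\delta=1$ and failure probability $p/2$ proves the first claim.

For the second claim, let $X,X'\sim\pi$ be independent and put $Z_i=(X_i-X_i')^2/2$. Then $\mathbb EZ_i=\Sigma_{ii}$. The log-concave moment inequality $\mathbb EY^4\le C(\mathbb EY^2)^2$ gives $\mathbb EZ_i^2\le C\Sigma_{ii}^2$. By Chebyshev's inequality, an average of $n=O(\delta^{-2})$ copies of $Z_i$ has relative error at most $\delta/2$ with probability at least $0.9$.

Replace the $2n$ exact samples by outputs of the preconditioned sampler with total variation error $1/(20n)$. The success probability remains at least $0.8$. Coordinatewise medians of $O(\log(d/p))$ independent averages then give a diagonal $\widetilde\Sigma\approx_\delta\Sigma$ with probability at least $1-p/2$. Conclude by (6) and Lemma B.1. ∎

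## D Approximating the Hessian Diagonal

In this appendix, $H$ is a fixed matrix accessed through approximate products $y\approx Hv$.

### D.1 Removing the Dependence on the Condition Number

> **Algorithm 2: Coarse Diagonal Estimation**
>
> Set $n_1=\lceil\log_{4/3}(d/p)\rceil$, $n_2=\lceil4\log(d/p)\rceil$, $\tau=p/(2dn_1n_2)$ and $\Lambda=3d/\tau$.
>
> To *probe* with weights $w$, draw $\xi$ uniformly from $[-1,1]^d$, obtain $y\approx H(w\odot\xi)$, and set $P_i=2|y_i|/\tau$.
>
> 1. Set $\ell_i=1$ and $u_i=\sqrt\kappa$ for all $i$.
> 2. Let $S_0=\{1,\dots,d\}$. For $0\le s<n_1$, form $S_{s+1}$ by keeping each element of $S_s$ independently with probability $3/4$.
> 3. For $s=n_1-1,\dots,0$, perform $n_2$ rounds of the following steps.
>    - (a) Probe with $w_i=1/u_i$. For all $i$, set $\ell_i\leftarrow\max\{\ell_i,P_i/\Lambda\}$.
>    - (b) Probe with $w_i=\mathbf 1\{i\in S_s\}/\ell_i$. For $i\in S_s$, set $u_i\leftarrow\min\{u_i,\sqrt{P_i\ell_i}\}$.
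> 4. **Return** $a_i=u_i^2$.

**Lemma D.1.** *Let $H\succeq0$ have diagonal entries in $[1,\kappa]$. Algorithm 2 uses $2n_1n_2=O(\log^2(d/p))$ products. Outside an event of probability $3p$, the following holds: if all products with $v\in[-1,1]^d$ satisfy $\|y-Hv\|_\infty\le\tau/(2\sqrt\kappa)$, then $H_{ii}\le a_i\le\Lambda^4H_{ii}$ for all $i$.*

*Proof.* Write

$$\sigma_i=\sqrt{H_{ii}},\qquad W_{ij}=W_{ji}=\frac{|H_{ij}|}{\sigma_i\sigma_j}\le1,\qquad F_i(w)=\max_j|H_{ij}|w_j.$$

**Step 1: probes estimate row maxima.** Condition on the past and on all coordinates of $\xi$ except one that attains $F_i(w)$. This shows that $|(H(w\odot\xi))_i|<\tau F_i(w)$ has probability at most $\tau$. Exclude this event for every $i$ and every probe, at total cost $p$.

Suppose that the nonzero weights lie in $[\kappa^{-1/2},1]$. If $w_i\neq0$, then $F_i(w)\ge\kappa^{-1/2}$, so the error in $y_i$ is at most $\tau F_i(w)/2$. Also $|(H(w\odot\xi))_i|\le dF_i(w)$. Therefore

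$$F_i(w)\le P_i\le\Lambda F_i(w)\qquad\text{whenever }w_i\neq0.\tag{8}$$

By induction, $1\le\ell_i\le\sigma_i\le u_i\le\sqrt\kappa$ at all times, so (8) applies to every probe. Indeed, in (a) we have $P_i/\Lambda\le F_i(w)\le\sigma_i$. In (b) we have $P_i\ell_i\ge F_i(w)\ell_i\ge\sigma_i^2$.

**Step 2: a criterion for progress.** Call $i$ *settled* if $u_i\le\Lambda^2\sigma_i$. A settled index stays settled, and we must show that all indices are settled at the end.

Fix a round, and let $b_j=\sigma_j/\ell_j\ge1$ after its step (a). If $k$ was settled before the round, then (8) gives

$$\ell_j\ge\frac{|H_{jk}|}{\Lambda u_k}\ge\frac{\sigma_jW_{jk}}{\Lambda^3}.$$

Thus $W_{jk}b_j\le\Lambda^3$ for all $j$. After step (b), every $i\in S_s$ satisfies

$$u_i^2\le P_i\ell_i\le\Lambda\sigma_i^2\max_{j\in S_s}\frac{W_{ij}b_j}{b_i}.$$

Consequently, $i$ is settled after the round if every $j\in S_s$ satisfies

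$$b_j\le b_i\qquad\text{or}\qquad W_{ij}\le W_{jk}\ \text{ for some previously settled }k.\tag{9}$$

A previously settled $j$ satisfies the second condition with $k=j$.

**Step 3: obstructions do not spread.** On $V_s=S_s\setminus S_{s+1}$, draw an edge $j\to i$, for $i\ne j$, if $W_{ij}>W_{jk}$ for all $k\in S_{s+1}$. We claim that, except with probability $p$, every vertex of every such graph reaches at most $n_2$ vertices, itself included.

Condition on $S_s$ and on $j_0\in V_s$. For each $j$, list $S_s\setminus\{j\}$ in decreasing order of $W_{j\cdot}$, breaking ties by index. To *scan* $j$, read its list, exposing the keep-or-drop coin of each element if it is not yet exposed. Stop at the first kept element or at the end of the list.

Scan $j_0$, and then scan each newly discovered dropped element once. Every out-neighbor of $j$ precedes all kept elements in the list of $j$. Hence this process discovers every vertex reachable from $j_0$.

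Each scan exposes at most one kept coin. When the $n_2$-th dropped coin is exposed, at most $n_2$ scans have begun. So if $j_0$ reaches more than $n_2$ vertices, at least $n_2$ of the first $2n_2$ exposed coins are dropped. Here we pad the sequence with independent coins if the process stops early.

The exposed coins are independent, and each is dropped with probability $1/4$. By Hoeffding's inequality, this event has probability at most $e^{-n_2/4}\le p/d$. Each index belongs to at most one $V_s$, so a union bound proves the claim.

We also exclude the event $S_{n_1}\ne\emptyset$, which has probability at most $d(3/4)^{n_1}\le p$.

**Step 4: each level is completed in $n_2$ rounds.** Suppose that all of $S_{s+1}$ is settled when level $s$ begins. This is vacuous for $s=n_1-1$. For a strongly connected component $C$ of the graph on $V_s$, let $R(C)$ be the number of vertices reachable from it. Then $|C|\le R(C)\le n_2$.

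We show, by induction in topological order, that all of $C$ is settled after round $n_2-R(C)+|C|$. If another component $C'$ has an edge into $C$, then $R(C')\ge R(C)+|C'|$. Hence every such $C'$ is settled after round $n_2-R(C)$.

In any later round, let $i$ maximize $b_i$ among the unsettled vertices of $C$. We check (9) for each $j\in S_s$:

- If $j$ is settled, take $k=j$.
- If $j\in C$ is unsettled, then $b_j\le b_i$.
- If $j\notin C$ is unsettled, then $j\in V_s$ and there is no edge $j\to i$. So $W_{ij}\le W_{jk}$ for some $k\in S_{s+1}$.

Thus each such round settles another vertex of $C$, which completes the induction. All of $S_s$ is therefore settled after $n_2$ rounds. The case $s=0$ proves the lemma. ∎

### D.2 Refining the Estimate

**Lemma D.2.** *Let $\alpha B\preceq H\preceq B$ with $B$ diagonal, and suppose that numbers $a_i\in[H_{ii},\Gamma H_{ii}]$ are given. Put $n_3=\lceil\log_2\Gamma\rceil+1$. There is a procedure that uses $O(\alpha^{-1}(n_3+\delta^{-2})\log(dn_3/p))$ products and returns a vector $\widehat h$. Outside an event of probability $p$, if all products satisfy (5) with $\varepsilon\le\alpha\delta/(16\sqrt d)$, then $|\widehat h_i/H_{ii}-1|\le\delta/2$ for all $i$.*

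*Proof.* Let $D=\mathrm{diag}(a)$ and $A=D^{-1/2}HD^{-1/2}$. As long as all $A_{ii}\le1$, we have $B\preceq D/\alpha$. Hence $\|A\|\le1/\alpha$ and

$$\sum_jA_{ij}^2=(A^2)_{ii}\le\|A\|A_{ii}\le1/\alpha.$$

Draw $\xi$ uniformly from $\{\pm1\}^d$ and request the product with $v=D^{-1/2}\xi$. Then

$$a_i^{-1/2}\xi_iy_i=A_{ii}+\sum_{j\ne i}A_{ij}\xi_i\xi_j+e_i,$$

where (5) gives $|e_i|\le\sqrt{B_{ii}/a_i}\,\varepsilon\|v\|_B\le\varepsilon\sqrt d/\alpha\le\delta/16$.

For $\theta\ge\delta/8$, average $\lceil8\alpha^{-1}\theta^{-2}\log(2dn_3/p)\rceil$ such observations. By Hoeffding's inequality, the averaged sum over $j\ne i$ has absolute value at most $\theta/2$ for all $i$, except with probability $p/n_3$. We thereby estimate every $A_{ii}$ to within $\theta$.

Do this $n_3-1$ times with $\theta=1/8$. After each pass, halve $a_i$ whenever the estimate of $A_{ii}$ is at most $3/8$. Halving occurs only if $A_{ii}\le1/2$, so the condition $A_{ii}\le1$ is preserved. It always occurs if $A_{ii}\le1/4$. Since initially $A_{ii}\ge1/\Gamma$, we end with $A_{ii}\ge1/4$ for all $i$.

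Finally, compute estimates $\widehat A_{ii}$ with $\theta=\delta/8$ and return $\widehat h_i=a_i\widehat A_{ii}$. ∎

## E Additional Algorithms

Both algorithms below invoke Proposition 2.1 with $q$ and $\varepsilon$ independent of $\kappa$. By (4), the tolerated error $\rho^{m+1}$ is then of the form required for polynomial accuracy.

*Proof of Theorem 3.1(ii).* We use conjugate directions [23]. Take $q=d$ and $\varepsilon=\alpha\eta$, where $\eta=\delta/(4d)$. For $k=1,\dots,d$, choose a unit vector $v_k$ orthogonal to $y_1,\dots,y_{k-1}$, and let $y_k=\mathrm{Product}(v_k,g)$ with a fresh $g$. Return

$$\widetilde\Sigma=\sum_{k=1}^d\frac{v_kv_k^\top}{v_k^\top y_k}.$$

Since $\alpha B\preceq H\preceq B$, inequality (5) implies $\|y_k-Hv_k\|_{H^{-1}}\le\eta\|v_k\|_H$. Rescaling a pair $(v_k,y_k)$ does not change the output, so assume $\|v_k\|_H=1$. Then $|v_k^\top y_k-1|\le\eta$, and for $j<k$,

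$$|v_k^\top Hv_j|=|v_k^\top(Hv_j-y_j)|\le\eta.$$

The matrix $V=[v_1,\dots,v_d]$ therefore satisfies $\|V^\top HV-I\|\le\delta/4$. It follows that the eigenvalues of $H^{1/2}\widetilde\Sigma H^{1/2}$ lie between $\frac{1-\delta/4}{1+\delta/4}$ and $\frac{1+\delta/4}{1-\delta/4}\le1+\delta$. Apply Lemma B.1 with $G=H$. ∎

*Proof of Theorem 3.4(ii).* We replace Algorithm 2 by a square-root iteration applied directly to $\nabla U$. Set $a_i=\kappa/\alpha\ge B_{ii}$, $T=\lceil\log_2\log(e\kappa/\alpha)\rceil$ and $\tau_t=2^{t-T-1}p/d$.

For $t=1,\dots,T$, draw $\xi$ uniformly from $[-1,1]^d$, put $s_i=\xi_i/\sqrt{a_i}$, compute $y=\nabla U(s)-\nabla U(0)$, and update

$$a_i\leftarrow\min\left\{a_i,\ \frac{2|y_i|\sqrt{a_i}}{\alpha\tau_t}\right\}.$$

Suppose that $a_i\ge B_{ii}$ for all $i$ before the update. The exact vector $y$ is an average of Hessians applied to $s$. Hence $|y_i|\le\sqrt{B_{ii}}\,\|s\|_B\le\sqrt{dB_{ii}}$.

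As a function of $\xi_i$, the exact $y_i$ increases with slope at least $\alpha B_{ii}/\sqrt{a_i}$. So $|y_i|\ge\alpha\tau_tB_{ii}/\sqrt{a_i}$, except with probability $\tau_t$. These exceptions have total probability at most $p$.

An error of size at most $\frac12\alpha\tau_1\sqrt{\alpha/\kappa}$ in $y$ weakens each of the two bounds by at most a factor of two. The updated value therefore satisfies

$$1\le\frac{a_i^{\mathrm{new}}}{B_{ii}}\le\frac{4\sqrt d}{\alpha\tau_t}\sqrt{\frac{a_i}{B_{ii}}}.$$

After $T$ steps,

$$\log\frac{a_i}{B_{ii}}\le2^{-T}\log\frac\kappa\alpha+\sum_{t=1}^T2^{t-T}\log\frac{4\sqrt d}{\alpha\tau_t}=O\Big(\log\frac d{\alpha p}\Big).$$

Since $\alpha B_{ii}\le H_{ii}\le B_{ii}$, Lemma D.2 now applies with $\log\Gamma=O(\log(d/(\alpha p)))$ and $\varepsilon=\alpha\delta/(16\sqrt d)$. Conclude as in part (i). ∎

## F Lower Bounds

Quadratic potentials satisfy (2) for every $\alpha$. By rescaling, we may choose $\mu$ freely in each part.

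*Proof of Theorem 3.2(i).* Let $a=1/(6\log K)<1/4$. Draw $H\succ0$ from the orthogonally invariant density proportional to $(\det H)^{a-1}e^{-\operatorname{tr}H}$. Write

$$H=\begin{pmatrix}h&w^\top\\ w&S+ww^\top/h\end{pmatrix}.$$

The change of variables to $(h,w,S)$ has Jacobian one, and the density becomes proportional to

$$h^{a-1}e^{-h-\|w\|^2/h}\cdot(\det S)^{a-1}e^{-\operatorname{tr}S}.$$

By induction, the density is integrable. Moreover, $h\sim\mathrm{Gamma}(a+\frac{d-1}2)$, and $S$ is independent of $(h,w)$ and follows the same law in dimension $d-1$.

**The information in $d-1$ products.** Fix the random seed of an algorithm that makes $d-1$ adaptive products with $H$. We may take its query vectors to be orthonormal. After a rotation, the first is $e_1$ and reveals $(h,w)$. Later products are then equivalent to products with $S$, and $n^\top H^{-1}n=n'^\top S^{-1}n'$ for $n=(0,n')$.

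Let $n$ be a unit vector orthogonal to all the queries. By induction on $d$,

$$\gamma:=1/(n^\top H^{-1}n)\sim\mathrm{Gamma}(a),$$

independently of the transcript.

Let $v_1$ be the first query vector, and put $\zeta=v_1^\top Hv_1/v_1^\top\widetilde\Sigma^{-1}v_1$. This number is determined by the transcript. If $\widetilde\Sigma$ is a $K$-preconditioner with constant $c$, then both $\zeta$ and $\gamma\,n^\top\widetilde\Sigma n$ lie in $[c,Kc]$. Success therefore confines $\log\gamma$ to an interval of length $2\log K$ determined by the transcript.

The density of $\log\gamma$ is at most $\sup_{x>0}x^ae^{-x}/\Gamma(a)\le a/\Gamma(1+a)$, and $\Gamma(1+a)\ge0.88$. Hence the success probability is less than $0.4$.

**Conditioning of the prior.** Since $\mathbb E\operatorname{tr}H\le d^2/2$, we have $\|H\|\le5d^2$ with probability at least $0.9$.

Let $u$ be an independent uniform unit vector. With probability at least $1/2$, its squared inner product with a bottom eigenvector of $H$ is at least $1/(4d)$. Also $1/(u^\top H^{-1}u)\sim\mathrm{Gamma}(a)$. For $\mu=30^{-1/a}/(4d)$, we get

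$$\mathbb P(\lambda_{\min}(H)<\mu)\le2\,\mathbb P(\gamma<4d\mu)\le\frac{2(4d\mu)^a}{\Gamma(1+a)}<0.1.$$

Since $5d^2/\mu=20d^3K^{6\log30}\le\kappa$, the matrix $H$ satisfies (1) with probability at least $0.8$. A correct algorithm thus succeeds under the prior with probability at least $0.8\cdot\frac23>0.53$.

**Reduction.** For $U(x)=\frac12x^\top Hx$, the minimizer is $0$ and each query is simulated by one product. So $d-1$ queries do not suffice, even if $x^*$ is given.

If $x^*$ is not given, take $U(x)=\frac12x^\top Hx+b^\top x+b_0$, with $(b,b_0)\sim\mathcal N(0,R^2I_{d+1})$ independent of $H$. Given the first query $x_1$, its response is a function of

$$\big(b+Hx_1,\ b_0-\tfrac12x_1^\top Hx_1\big).$$

By dominated convergence, replacing this pair by $(b,b_0)$ changes its joint law with $H$ and the seed by $o(1)$ in total variation as $R\to\infty$. Each later response at $x$ is determined by the first response and the product $H(x-x_1)$. So $d$ queries can be simulated by $d-1$ products up to an $o(1)$ error. They succeed with probability at most $0.4+o(1)$, which is less than $0.53$ for large $R$. ∎

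*Proof of Theorem 3.2(ii).* Assume $d=2k$; for odd $d$, append a known coordinate. Let $U(x)=\frac12x^\top(I+(\kappa-1)\Pi)x$, where $\Pi$ is a uniformly random orthogonal projection of rank $k$.

Let $E$ be the span of the vectors $\Pi v$ and $(I-\Pi)v$ over past queries $v$. We may assume that each new query is a unit vector orthogonal to $E$. Almost surely, it adds to $E$ one dimension from each eigenspace. By orthogonal invariance, the restriction of $\Pi$ to $E^\perp$ remains uniform given the transcript. After $k-1$ queries, $E^\perp$ is a plane on which the Hessian is $H_n=I+(\kappa-1)nn^\top$, with $n$ uniform.

Suppose that the same output succeeds for two lines $n,n'$ at angle $\theta$. Then $v^\top H_nv/v^\top H_{n'}v$ varies by a factor of at most $K^2$ over the plane. Taking $v\perp n'$ and $v\perp n$ gives $1+(\kappa-1)\sin^2\theta\le K$. Hence $\sin^2\theta\le K/\kappa\le1/4$. All successful lines lie within angle $\pi/6$ of one of them, so the success probability is at most $1/3$. ∎

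*Proof of Theorem 3.2(iii).* Take $\mu=0.3$. Run the algorithm on $U_0(x)=\|x\|^2/2$, let $x_1,\dots,x_n$ be its queries, and put $x_0=0$. Suppose that $n+1\le e^{d/(40K^2)}$.

For a uniform unit vector $v$ and fixed $s\neq0$, the spherical cap bound gives

$$\mathbb P\big(\langle v,s\rangle^2>\|s\|^2/(10K^2)\big)\le2e^{-d/(20K^2)}.$$

By a union bound, there is a $v$ for which $A=I+5K^2vv^\top$ satisfies $s^\top As\le\frac32\|s\|^2$ for all differences $s=x_i-x_j$.

We use the interpolation theorem of [22], after a linear change of variables. It states that finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function $\varphi$ with $\frac12\|x\|_A^2-\varphi$ convex if and only if

$$f_i-f_j-g_j^\top(x_i-x_j)\ge\tfrac12\|g_i-g_j\|_{A^{-1}}^2\qquad\text{for all }i,j.$$

Take the data of $\frac12x^\top Qx$ with $Q=I-A/3$. The condition holds because, for $s=x_i-x_j$,

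$$s^\top(Q-QA^{-1}Q)s=s^\top\big(\tfrac53I-\tfrac49A-A^{-1}\big)s\ge\big(\tfrac53-\tfrac23-1\big)\|s\|^2=0.$$

Thus $\varphi+\frac16\|x\|_A^2$ agrees with $U_0$ to first order at every $x_i$.

Mollifying this function gives a smooth function with Hessian between $A/3$ and $4A/3$. Its value and gradient errors at the $x_i$ tend to zero with the mollification radius. Remove them by adding affine functions multiplied by fixed bump functions, disjointly supported around the distinct points $x_i$. The Hessian of this correction tends to zero uniformly.

We obtain a smooth $U_1$ that agrees with $U_0$ to first order at every $x_i$ and satisfies $0.3A\preceq\nabla^2U_1\preceq1.5A$. Both potentials satisfy (1) and (2) and have minimizer $0$, so the algorithm returns a common $K$-preconditioner. Since $\nabla^2U_0=I$, this forces $\nabla^2U_1(0)$ to have condition number at most $K^2$. But that condition number is at least $(1+5K^2)/5>K^2$, a contradiction. ∎

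*Proof of Theorem 3.2(iv).* Take $\mu=\alpha$. Choose $R$ so that, on $U_0=\|x\|^2/2$, all queries lie in $[-R,R]^d$ with probability at least $0.9$. Let $\phi_\pm$ be $C^2$ functions equal to $t^2/2$ on $[-R,R]$, such that $\phi_+''$ has range $[1,1/\alpha]$ and $\phi_-''$ has range $[\alpha,1]$. Define

$$U_1(x)=\phi_+(x_1)+\phi_-(x_2)+\tfrac12\sum_{i\ge3}x_i^2,$$

and let $U_2$ be the same potential with the first two coordinates exchanged. Both satisfy (1) and (2) and have minimizer $0$.

Write $M=\widetilde\Sigma^{-1}$. Success on $U_1$ requires $K\ge\alpha^{-2}M_{22}/M_{11}$, and success on $U_2$ requires $K\ge\alpha^{-2}M_{11}/M_{22}$. Since $K<\alpha^{-2}$, no output succeeds on both. With a common seed, the two runs coincide with probability at least $0.9$. Their success probabilities therefore sum to at most $1.1<4/3$. ∎
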